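# Tight Approximability of Admissible Policy Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can approximate the cheapest reward modification under which all $\epsilon$-optimal deterministic policies of a Markov decision process avoid inadmissible actions. Banihashem, Singla, Gan, and Radanovic (2022) proved that a factor of $\sqrt{(|S||A|)^{1-p}}$ is NP-hard to achieve, for every $p\in(0,1)$. We strengthen both the factor and the complexity class. For every fixed rational discount factor $\gamma\in(0,1)$, it is $\Sigma_2^p$-hard to achieve a factor of $(1/\gamma)^{|S|-|S|^p}$, even with deterministic transitions, two actions, and one inadmissible state-action pair. An algorithm with an NP oracle matches the leading term of this exponent. Without the oracle, no finite factor is achievable unless P = NP. We then consider initial distributions with full support. Here we give a polynomial-time algorithm with ratio $\sqrt{2|S|}/\mu_{\min}$, where $\mu_{\min}$ is the least positive state occupancy, and prove that $|S|^{1/2-p}/\mu_{\min}$ is NP-hard. The same two bounds hold for the surrogate problem of Banihashem et al. on arbitrary MDPs.

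## 1 Introduction

A reinforcement learning agent acts on the reward function it is given, so a designer who controls the rewards can keep the agent away from unsafe actions. In *admissible policy teaching* (Banihashem et al. 2022), the designer wants to do this with the smallest possible change to the original rewards. The agent may be imperfect, and the guarantee must therefore cover every deterministic policy whose score is within $\epsilon$ of the best.

The main theorem of Banihashem et al. states that the minimum cost is NP-hard to approximate within $\sqrt{(|S||A|)^{1-p}}$. Their algorithms for general MDPs have an additive error. These results leave open whether a polynomial approximation ratio is possible, and whether access to a SAT or integer programming solver would make the problem tractable.

We answer both questions negatively under standard assumptions, and determine which ratios can be achieved. Our contributions are as follows.

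- We show that the problem is $\Sigma_2^p$-complete and $\Sigma_2^p$-hard to approximate within $(1/\gamma)^{|S|-|S|^p}$. Deciding whether the optimal cost is zero is coNP-complete, even for bounded rewards.
- We give a simple algorithm with the purely multiplicative guarantee $\sqrt{2|S|}/\mu_{\min}$. It uses an NP oracle in general. It needs no oracle for the surrogate problem, or when the initial distribution has full support.
- We show that in these two cases the guarantee is optimal up to a factor $O(|S|^p)$, for every $p>0$.

The table summarizes the bounds for fixed $\epsilon$ and $\gamma$.

| Instances | Computation | Hard ratio | Achievable ratio |
|---|---|---|---|
| Deterministic | polynomial time | every finite ratio | none, unless P = NP |
| Deterministic | with NP oracle | $(1/\gamma)^{\lvert S\rvert-\lvert S\rvert^p}$ | $(1/\gamma)^{\lvert S\rvert+O(\log\lvert S\rvert)}$ |
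| Full support | polynomial time | $\lvert S\rvert^{1/2-p}/\mu_{\min}$ | $\sqrt{2\lvert S\rvert}/\mu_{\min}$ |
| Uniform initial state | polynomial time | $\lvert S\rvert^{3/2-p}$ | $O(\lvert S\rvert^{3/2})$ |
| Surrogate problem, all MDPs | polynomial time | $\lvert S\rvert^{1/2-p}/\mu_{\min}$ | $\sqrt{2\lvert S\rvert}/\mu_{\min}$ |

### Related Work

**Policy teaching and reward poisoning.** Inducing a prescribed policy through rewards has been studied as teaching (Zhang and Parkes 2008) and as an attack (Ma et al. 2019; Rakhsha et al. 2021). The closest work to ours is that of Banihashem et al. (2022), whose Theorems 1 and 5 are the strongest earlier hardness results we know for the two problems considered here. We borrow two of their ideas: replicating states to amplify an $L_2$ cost, and using an optimal admissible policy as the target. Mohammadi et al. (2023) prove that feasibility is NP-hard in a different model, where the attacker changes a second agent's policy.

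**Complexity of deterministic policies.** Feinberg (2000) encodes Hamiltonian cycles in constrained discounted MDPs. Savas et al. (2021, Theorem 3) show that reaching a target with maximum probability and low discounted cost is NP-complete for deterministic stationary policies. Their proof uses the fact that such a policy can postpone a penalty only by following a long simple path. This mechanism also underlies our coNP-hardness result. Our $\Sigma_2^p$ reduction additionally lets the designer control the early choices of the path cheaply, while making any control over the later choices exponentially expensive. Its literal tracks follow the classical reductions for disjoint paths (Even, Itai, and Shamir 1976; Fortune, Hopcroft, and Wyllie 1980). Hardness at the second level is also known for robust deterministic policies (Wu, Demeulemeester, and Matuschke 2024) and bilevel shortest paths (Henke and Wulf 2024). Neither of those problems involves modifying rewards at minimum cost.

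## 2 Problem Setup

We use the model of Banihashem et al. (2022) and keep their labels for the optimization problems.

### Environment

An MDP is a tuple $(S,A,R,P,\gamma,\sigma)$ with finite state and action sets, rewards $R\in\mathbb R^{S\times A}$, transition kernel $P$, discount factor $\gamma\in(0,1)$, and initial distribution $\sigma$. We call it *deterministic* if $\sigma$ and all $P(s,a,\cdot)$ are point masses. Input numbers are rational and written in binary.

A *policy* always means a map $\pi:S\to A$. Time starts at $0$. The occupancy measure and the score of $\pi$ are
$$
\mu^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s\mid\pi],
\qquad
\rho^{\pi,R}=\sum_s\mu^\pi(s)R(s,\pi(s)).
$$
Let $S^\pi_{\rm pos}=\{s:\mu^\pi(s)>0\}$, and let $\mu_{\min}$ be the least positive value of $\mu^\pi(s)$ over all $\pi$ and $s$. We write $\pi'\sim\pi$ if $\pi'$ agrees with $\pi$ on $S^\pi_{\rm pos}$.

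### Agent and Reward Functions

The original reward function is $\overline R$. For a tolerance $\epsilon>0$, an agent who is given $R$ may adopt any member of
$$
\mathrm{Opt}^\epsilon(R)=\Big\{\pi:\rho^{\pi,R}>\max_{\pi'}\rho^{\pi',R}-\epsilon\Big\}.
$$

### Reward Designer and Problem Formulation

The input marks some state-action pairs as inadmissible. A policy $\pi$ is admissible if it uses no such pair on $S^\pi_{\rm pos}$. Let $\Pi^{\rm adm}$ be the set of admissible policies, assumed nonempty, and let $\Pi^{\rm bad}$ be its complement. The designer's problem is
$$
\min_R\ \|R-\overline R\|_2\quad\text{s.t.}\quad \mathrm{Opt}^\epsilon(R)\subseteq\Pi^{\rm adm}. \tag{P2}
$$
We denote its optimal value by $\mathrm{cost}^*$. The problem (P1) of Banihashem et al. adds a performance term with weight $\lambda\ge0$. It contains (P2) as the case $\lambda=0$, and so inherits our hardness results.

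Their surrogate problem selects one admissible policy and forces it:
$$
\min_{\pi\in\Pi^{\rm adm},\,R}\ \|R-\overline R\|_2+\lambda\Big(\max_{\pi'}\rho^{\pi',\overline R}-\rho^{\pi,\overline R}\Big)
\quad\text{s.t.}\quad \mathrm{Opt}^\epsilon(R)\subseteq\{\pi':\pi'\sim\pi\}. \tag{P4}
$$
We have added a constant to their objective to make it nonnegative. Its optimal value is then their *relative value* $\Phi$.

An algorithm has *ratio* $\alpha$ if it always returns a feasible solution whose value is at most $\alpha$ times the optimum. All proofs are in the appendix.

## 3 Computational Challenges

Our main result is the following theorem.

**Theorem 1.** *Fix rational $\epsilon>0$ and $\gamma\in(0,1)$, fix $p\in(0,1)$, and write $\Gamma=(1/\gamma)^{|S|-|S|^p}$. The following hold for (P2) on deterministic MDPs with $|A|=2$ and a single inadmissible pair.*

*(a) Given an instance and a number $\xi\ge1$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{cost}^*\le\xi$ from $\mathrm{cost}^*>\xi\cdot\Gamma$.*

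*(b) It is coNP-hard to distinguish $\mathrm{cost}^*=0$ from $\mathrm{cost}^*>\Gamma$.*

In the reduction, a trajectory assigns values to one block of Boolean variables, crosses a long corridor, and then assigns values to a second block. It can reach the inadmissible pair at a loss below $\epsilon$ exactly when the assignment satisfies a given formula. The designer can dictate the first block cheaply. Because of discounting, rewards collected after the corridor matter only if they are changed by an exponentially large amount. The first block therefore acts as an existential quantifier and the second as a universal one.

By part (a), a polynomial-time algorithm with an NP oracle cannot have ratio $\Gamma$ unless the polynomial hierarchy collapses to $\mathrm P^{\rm NP}$. Part (b) excludes every finite ratio in polynomial time, and this conclusion does not depend on large rewards.

**Corollary 1.** *Deciding whether $\mathrm{cost}^*=0$ is coNP-complete, even under the restrictions of Theorem 1 and with all original rewards in $[-\epsilon/(1-\gamma),0]$. Hence, unless P = NP, no polynomial-time algorithm for (P2) has a finite ratio, however that ratio depends on the instance.*

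The complexity class in Theorem 1(a) is the exact one.

**Proposition 1.** *Given an instance of (P2) and a rational $\xi\ge0$, deciding whether $\mathrm{cost}^*\le\xi$ is $\Sigma_2^p$-complete.*

**Remark 1.** The proof of Theorem 1 bounds the cost from above in $L_1$ and from below in $L_\infty$. The theorem therefore holds for every $L_q$ cost with $1\le q\le\infty$.

## 4 Characterization Results for General MDPs

We now give algorithms that complement these lower bounds.

### A Uniform Bonus

Let $\chi^\pi$ be the reward function that equals $1$ on the pairs $(s,\pi(s))$ with $s\in S^\pi_{\rm pos}$ and $0$ elsewhere. For an admissible policy $\pi$, define its set of *rivals* by
$$
\mathcal B_\pi=\Pi^{\rm bad}\ \text{ for (P2)},\qquad
\mathcal B_\pi=\{\pi':\pi'\not\sim\pi\}\ \text{ for (P4)}.
$$
If this set is empty, then $\overline R$ is already optimal, so we assume it is nonempty. Put
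$$
v(\pi)=\Big[\epsilon+\max_{\pi'\in\mathcal B_\pi}\rho^{\pi',\overline R}-\rho^{\pi,\overline R}\Big]^+,
\qquad
d(\pi)=1-\max_{\pi'\in\mathcal B_\pi}\rho^{\pi',\chi^\pi}.
$$
Here $v(\pi)$ is the margin that $\pi$ lacks, and $d(\pi)$ is the margin it is sure to gain from a unit bonus. The algorithm UNIFORMBONUS has three steps.

1. Compute an admissible policy $\pi$ that maximizes $\rho^{\pi,\overline R}$.
2. Compute $v(\pi)$ and $d(\pi)$.
3. Return $\pi$ and $\widehat R=\overline R+\frac{v(\pi)}{d(\pi)}\chi^\pi$.

**Theorem 2.** *UNIFORMBONUS has ratio $\sqrt{2|S|}/\mu_{\min}$ for (P2), and for (P4) with any $\lambda\ge0$. For (P4) it runs in polynomial time. For (P2) it runs in polynomial time with an NP oracle, and needs no oracle if $\sigma$ has full support.*

In a deterministic MDP, each visited state is first reached by time $|S|-1$, so $\mu_{\min}\ge(1-\gamma)\gamma^{|S|-1}$. The ratio is then at most $(1/\gamma)^{|S|+O(\log|S|)}$. Thus the base $1/\gamma$ in Theorem 1(a) cannot be increased for deterministic MDPs unless the polynomial hierarchy collapses.

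### Bounded Rewards

The instances in Theorem 1(a) have rewards of polynomial bit length but exponential magnitude. The next result shows that large rewards are needed for an exponential gap at the second level. For polynomially bounded rewards and fixed $\epsilon,\gamma$, an NP oracle yields a polynomial ratio.

**Theorem 3.** *There is a polynomial-time algorithm with an NP oracle whose ratio for (P2) is*
$$
\frac{\sqrt{|S|}}{1-\gamma}\Big(2+\frac{7\|\overline R\|_\infty}{\epsilon}\Big).
$$

By Corollary 1, the oracle cannot be removed unless P = NP.

## 5 Characterization Results for Full-Support MDPs

When $\sigma$ has full support, every policy visits every state, and the path problem behind Theorem 1 disappears. The choice of the target policy remains difficult. This alone makes Theorem 2 nearly optimal in both of its parameters.

**Theorem 4.** *Fix rational $\epsilon>0$ and $\gamma\in(0,1)$, and fix $p\in(0,1/2)$. Let $\theta(n)\in(0,1]$ be rational and computable in time polynomial in $n$. Given an instance and $\xi>0$, it is NP-hard to distinguish*
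$$
\mathrm{cost}^*\le\xi\qquad\text{from}\qquad \mathrm{cost}^*>\xi\cdot\frac{|S|^{1/2-p}}{\mu_{\min}}.
$$
*This holds on instances with full-support $\sigma$, $|A|=2$, $\|\overline R\|_\infty=O(|S|^2)$, and $\mu_{\min}=\Theta(\theta(|S|)/|S|)$. For $\theta\equiv1$, the distribution $\sigma$ can be taken to be uniform. The same statements hold for $\Phi$, for every $\lambda\ge0$.*

For uniform $\sigma$ we have $(1-\gamma)/|S|\le\mu_{\min}\le1/|S|$. Theorems 2 and 4 then show that the optimal exponent of $|S|$ in the ratio is exactly $3/2$, unless P = NP. So the exponent $1/2$ of Banihashem et al. improves to $3/2$ even when rewards and inverse occupancies are polynomially bounded.

At the other extreme, take $\theta(n)=2^{-n^c}$ for any positive integer $c$. This shows that the surrogate problem is NP-hard to approximate within $2^{|S|^c}$.

## 6 Conclusion

Admissible policy teaching involves two separate difficulties: choosing a target policy, and certifying that no inadmissible policy comes close to it. Together they make the problem $\Sigma_2^p$-hard to approximate within an exponential factor. Full support and the surrogate formulation each remove the second difficulty. The best polynomial-time ratio is then $\sqrt{|S|}/\mu_{\min}$, up to a factor $O(|S|^p)$ for arbitrarily small $p$. Determining the lower-order terms in these thresholds remains open.

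## References

- Banihashem, K.; Singla, A.; Gan, J.; and Radanovic, G. 2022. Admissible Policy Teaching through Reward Design. *AAAI*. Results are numbered as in the full version, arXiv:2201.02185.
- Even, S.; Itai, A.; and Shamir, A. 1976. On the Complexity of Timetable and Multicommodity Flow Problems. *SIAM Journal on Computing* 5(4).
- Feinberg, E. A. 2000. Constrained Discounted Markov Decision Processes and Hamiltonian Cycles. *Mathematics of Operations Research* 25(1).
- Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The Directed Subgraph Homeomorphism Problem. *Theoretical Computer Science* 10(2).
- Henke, D.; and Wulf, L. 2024. On the Complexity of the Bilevel Shortest Path Problem. arXiv:2412.21134.
- Ma, Y.; Zhang, X.; Sun, W.; and Zhu, X. 2019. Policy Poisoning in Batch Reinforcement Learning and Control. *NeurIPS*.
- Mohammadi, M.; Nöther, J.; Mandal, D.; Singla, A.; and Radanovic, G. 2023. Implicit Poisoning Attacks in Two-Agent Reinforcement Learning: Adversarial Policies for Training-Time Attacks. *AAMAS*.
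- Rakhsha, A.; Radanovic, G.; Devidze, R.; Zhu, X.; and Singla, A. 2021. Policy Teaching in Reinforcement Learning via Environment Poisoning Attacks. *JMLR* 22.
- Savas, Y.; Verginis, C. K.; Hibbard, M.; and Topcu, U. 2021. On Minimizing Total Discounted Cost in MDPs Subject to Reachability Constraints. arXiv:2103.09295.
- Stockmeyer, L. J. 1976. The Polynomial-Time Hierarchy. *Theoretical Computer Science* 3(1).
- Wrathall, C. 1976. Complete Sets and the Polynomial-Time Hierarchy. *Theoretical Computer Science* 3(1).
- Wu, F.; Demeulemeester, E.; and Matuschke, J. 2024. Robust Deterministic Policies for Markov Decision Processes under Budgeted Uncertainty. arXiv:2412.12879.
- Zhang, H.; and Parkes, D. C. 2008. Value-Based Policy Teaching with Active Indirect Elicitation. *AAAI*.

## Appendix: Table of Contents

- Appendix A collects three basic lemmas.
- Appendix B proves Theorem 1, Corollary 1, and Proposition 1.
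- Appendix C proves Theorems 2 and 3.
- Appendix D proves Theorem 4.

## A Background

Let $\psi^\pi(s,a)=\mu^\pi(s)\mathbf 1[a=\pi(s)]$. This is a probability vector, and $\rho^{\pi,R}=\langle\psi^\pi,R\rangle$. It is computable in polynomial time from the flow equations
$$
\mu^\pi(s)=(1-\gamma)\sigma(s)+\gamma\sum_{s'}\mu^\pi(s')P(s',\pi(s'),s). \tag{1}
$$
An optimal policy of an MDP is computable in polynomial time by linear programming.

**Lemma 1** (Banihashem et al. 2022, Lemma 3). *If $\pi$ and $\pi'$ agree on $S^\pi_{\rm pos}\cap S^{\pi'}_{\rm pos}$, then $\mu^\pi=\mu^{\pi'}$.*

Consequently, $\pi'\sim\pi$ if and only if $\psi^{\pi'}=\psi^\pi$. So $\sim$ is an equivalence relation that preserves scores and admissibility. In particular, the reward function of any feasible solution of (P4) is feasible for (P2), and $\mathrm{cost}^*\le\Phi$.

We say that $R$ *separates* an admissible policy $\pi$ if
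$$
\rho^{\pi,R}\ge\rho^{\pi',R}+\epsilon\qquad\text{for all }\pi'\in\mathcal B_\pi. \tag{2}
$$

**Lemma 2.** *A reward function is feasible for (P2) if and only if it separates some admissible policy. In that case, each of its optimal policies is admissible and separated. For admissible $\pi$, the pair $(\pi,R)$ is feasible for (P4) if and only if $R$ separates $\pi$.*

*Proof.* Condition (2) excludes all rivals from $\mathrm{Opt}^\epsilon(R)$, which gives feasibility. Conversely, feasibility means that all rivals score at least $\epsilon$ below the optimum. In (P2), every optimal policy is then admissible and satisfies (2). In (P4), every optimal policy is equivalent to $\pi$, so $\pi$ is itself optimal. ∎

**Lemma 3.** *Let $\pi$ be admissible. For either problem:*

*(i) $d(\pi)\ge\mu_{\min}$.*

*(ii) If $b\ge v(\pi)/d(\pi)$, then $\overline R+b\chi^\pi$ separates $\pi$ and has cost at most $b\sqrt{|S|}$.*

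*(iii) Every $R$ that separates $\pi$ satisfies $\|R-\overline R\|_2\ge v(\pi)/\sqrt2$.*

*Proof.* (i) A rival $\pi'$ is not equivalent to $\pi$. By Lemma 1, the two policies differ at a state $s$ that both visit. Since $\chi^\pi(s,\pi'(s))=0$, we get $\rho^{\pi',\chi^\pi}\le1-\mu^{\pi'}(s)\le1-\mu_{\min}$.

(ii) Under $\overline R$, the margin of $\pi$ over each rival is at least $\epsilon-v(\pi)$. Since $\rho^{\pi,\chi^\pi}=1$, the bonus increases this margin by at least $b\,d(\pi)\ge v(\pi)$. The vector $\chi^\pi$ has at most $|S|$ nonzero entries, which gives the cost bound.

(iii) Assume $v(\pi)>0$, and let $\pi'$ attain the maximum in its definition. By (2),
$$
\langle\psi^\pi-\psi^{\pi'},R-\overline R\rangle\ge v(\pi).
$$
Two probability vectors have Euclidean distance at most $\sqrt2$, so Cauchy–Schwarz gives the claim. ∎

By Lemmas 2 and 3, each problem is a minimization over finitely many nonempty closed polyhedra, and its optimum is attained.

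## B Proofs of the Results in Section 3

### Proof of Theorem 1

Let $\varphi=C_1\wedge\dots\wedge C_m$ be a CNF formula in the variables $z_1,\dots,z_r$, with three distinct variables in each clause, and let $0\le k\le r$. Call $(\varphi,k)$ a *yes-instance* if some assignment to $z_1,\dots,z_k$ has no extension that satisfies $\varphi$.

This is the $\exists\forall$ problem for the 3-DNF formula $\neg\varphi$, which is $\Sigma_2^p$-complete (Stockmeyer 1976; Wrathall 1976). For $k=0$ it is unsatisfiability, which is coNP-complete. By adding unused variables, we may assume that $r$ exceeds any given constant.

**Construction.** Fix a positive integer $\kappa$ with $\gamma^\kappa\le(1-\gamma)/2$, and set
$$
n=r+5m+3,\qquad D=n^{\lceil2/p\rceil},\qquad E=n+\kappa,\qquad K=\frac{\epsilon\,\gamma^{-(D+n)}}{1-\gamma}.
$$
The MDP has the following states:

- variable states $u_1,\dots,u_r$;
- an occurrence state $o_{\ell,j}$ for each literal $\ell$ of each clause $C_j$;
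- clause states $c_1,c_1',\dots,c_m,c_m',c_{m+1}$;
- a gate $g$ and an absorbing state $\bot$;
- a first corridor of $D$ states and a second corridor of $E$ states.

Exactly $n$ states lie outside the corridors, so $|S|=D+2n+\kappa$. The *spine* is the sequence
$$
u_1,\dots,u_k,\ \ \text{first corridor},\ \ u_{k+1},\dots,u_r,\ \ \text{second corridor},\ \ g.
$$
Its first element is the initial state.

For $\ell\in\{z_i,\neg z_i\}$, the *track* of $\ell$ lists the states $o_{\ell,j}$ in **decreasing** order of $j$, followed by the successor of $u_i$ on the spine. The actions are as follows.

- At $u_i$, the two actions assign a value to $z_i$. Each leads to the first state on the track of the literal that it makes **false**.
- At a corridor state, both actions lead to the next state of the spine.
- At $o_{\ell,j}$, the action *continue* leads to the next state on the track of $\ell$, and the action *exit* leads to $c_{j+1}$.
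- At $g$, one action leads to $\bot$ and the other to $c_1$.
- If $C_j=\ell\vee\ell'\vee\ell''$, the actions at $c_j$ lead to $o_{\ell,j}$ and $c_j'$. The actions at $c_j'$ lead to $o_{\ell',j}$ and $o_{\ell'',j}$.
- At $c_{m+1}$ and at $\bot$, both actions lead to $\bot$. One action at $c_{m+1}$ is inadmissible, and all other pairs are admissible.

Every exit action has original reward $-K$, and every other action has original reward $0$. The instance can be written down in polynomial time.

A policy $\pi$ determines an assignment $z^\pi$ through its actions at the variable states. Until it uses an exit or reaches $g$, its trajectory moves forward along the spine, passing through the tracks of the false literals and repeating no state. Call $\pi$ *early* if its trajectory uses an exit without having visited $g$.

For every assignment $z$, there is an admissible policy with $z^\pi=z$ that always continues and moves from $g$ to $\bot$. It has score $0$ under $\overline R$.

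**Claim 1.** *If $\pi$ is early and $R\le\overline R$ entrywise, then $\rho^{\pi,R}\le-\epsilon$.*

*Proof.* The first exit is used before the second corridor is entered, hence by time $D+n$. All rewards are nonpositive, so $\rho^{\pi,R}\le-(1-\gamma)\gamma^{D+n}K=-\epsilon$. ∎

**Claim 2.** *If $\pi$ is inadmissible and not early, then $z^\pi$ satisfies $\varphi$.*

*Proof.* The trajectory reaches $g$ and later reaches $c_{m+1}$. Once a deterministic trajectory repeats a state, it visits no new state. Its states up to the first visit to $c_{m+1}$ are therefore distinct.

On reaching $g$, the trajectory has visited the whole spine and every occurrence state of a false literal. Hence the segment after $g$, up to $c_{m+1}$, contains only clause states and occurrence states of true literals.

Assign level $j$ to $c_j$, $c_j'$, and all $o_{\ell,j}$. The segment starts at level $1$ and ends at level $m+1$. Within it, an action at a clause state preserves the level, *continue* lowers it, and *exit* raises it by exactly one. So for each $j\le m$, the segment uses an exit at some $o_{\ell,j}$. This $\ell$ is a true literal of $C_j$. ∎

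**Claim 3.** *If $z$ satisfies $\varphi$, there is an inadmissible policy $\pi'$ that is not early, has $z^{\pi'}=z$, and satisfies $\rho^{\pi',\overline R}\ge-\epsilon/2$. Its corridor actions can be prescribed arbitrarily.*

*Proof.* Choose a true literal $\ell_j$ in each clause $C_j$. Let $\pi'$ choose $z$, exit at the states $o_{\ell_j,j}$, and continue at all other occurrence states. Let it move from $g$ to $c_1$, move from $c_j$ to $o_{\ell_j,j}$ (through $c_j'$ if necessary), and take the inadmissible action at $c_{m+1}$.

Before $g$, the trajectory meets only tracks of false literals, so $\pi'$ is not early. It then visits $c_1,\dots,c_{m+1}$, so it is inadmissible. It collects no nonzero reward before time $D+E$. Therefore
$$
\rho^{\pi',\overline R}\ge-\gamma^{D+E}K=-\frac{\epsilon\gamma^\kappa}{1-\gamma}\ge-\frac\epsilon2. \qquad ∎
$$

**Correctness of the reduction.** *Consider first a yes-instance.* Let $x$ be an assignment to $z_1,\dots,z_k$ with no satisfying extension. Obtain $R$ from $\overline R$ as follows: at each $u_i$ with $i\le k$, give reward $-\epsilon\gamma^{-n}/(1-\gamma)$ to the action that disagrees with $x$. Then $R\le\overline R$, and an admissible policy that follows $x$ and uses no exit still has score $0$.

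Let $\pi$ be inadmissible. If it is early, then $\rho^{\pi,R}\le-\epsilon$ by Claim 1. Otherwise $z^\pi$ satisfies $\varphi$ by Claim 2, so $\pi$ disagrees with $x$ at some $u_i$ with $i\le k$. It visits this state by time $n$, and again $\rho^{\pi,R}\le-\epsilon$. Thus $R$ is feasible, and
$$
\mathrm{cost}^*\le\|R-\overline R\|_1=\frac{k\,\epsilon\,\gamma^{-n}}{1-\gamma}. \tag{3}
$$

*Now consider a no-instance.* Let $R$ be any reward function with
$$
\eta:=\|R-\overline R\|_\infty<\epsilon\gamma^{-D}/4.
$$
We show that $R$ is infeasible. Let $\pi$ be optimal under $R$. Some policy has score $0$ under $\overline R$, so $\rho^{\pi,R}\ge-\eta$.

If $\pi$ used an exit before entering the first corridor, it would do so by time $n$. We would then have
$$
\rho^{\pi,R}\le-(1-\gamma)\gamma^nK+\eta=-\epsilon\gamma^{-D}+\eta<-\eta,
$$
a contradiction. So $\pi$ enters the first corridor without using an exit.

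Since we have a no-instance, the values that $\pi$ gives to $z_1,\dots,z_k$ extend to a satisfying assignment. Let $\pi'$ be the policy from Claim 3 for this assignment, with the same corridor actions as $\pi$. The two trajectories use identical state-action pairs until they leave the first corridor, and in particular at times $0,\dots,D-1$. Their scores under the reward function $R-\overline R$ therefore differ by at most $2\eta\gamma^D$. Since $\rho^{\pi,\overline R}\le0$, we obtain
$$
\rho^{\pi,R}-\rho^{\pi',R}\le\rho^{\pi,\overline R}-\rho^{\pi',\overline R}+2\eta\gamma^D<\frac\epsilon2+\frac\epsilon2=\epsilon.
$$
The inadmissible policy $\pi'$ thus belongs to $\mathrm{Opt}^\epsilon(R)$, and $R$ is infeasible. Hence
$$
\mathrm{cost}^*\ge\epsilon\gamma^{-D}/4. \tag{4}
$$

**Size of the gap.** Set $\xi=\big(1+\frac{n\epsilon}{1-\gamma}\big)\gamma^{-n}$. This is at least $1$ and at least the bound in (3). Since $|S|^p\ge D^p\ge n^2$,
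$$
\xi\,\Gamma\le\Big(1+\frac{n\epsilon}{1-\gamma}\Big)\gamma^{\,n^2-3n-\kappa}\cdot\gamma^{-D}<\frac\epsilon4\,\gamma^{-D}
$$
for all sufficiently large $n$. Together with (3) and (4), this proves (a). For $k=0$ the bound in (3) is zero, which proves (b). ∎

### Proof of Corollary 1

An inadmissible policy in $\mathrm{Opt}^\epsilon(\overline R)$ certifies that $\mathrm{cost}^*>0$, so the problem is in coNP.

For hardness, take the instance above with $k=0$ and multiply its rewards by $\tau=\gamma^{D+n}$. Add a new initial state with two admissible actions. One leads to $\bot$ with reward $0$. The other leads to the old initial state with reward $-\epsilon(1-\gamma\tau)/(1-\gamma)$. Since $\tau K=\epsilon/(1-\gamma)$, all rewards lie in the stated interval. The optimal score is still $0$.

An inadmissible policy must take the second action. If its score in the old instance is $\rho$, its new score is
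$$
-\epsilon(1-\gamma\tau)+\gamma\tau\rho=-\epsilon+\gamma\tau(\epsilon+\rho).
$$
This is at most $-\epsilon$ exactly when $\rho\le-\epsilon$. So the new instance has optimal cost zero if and only if the old one does, that is, if and only if $\varphi$ is unsatisfiable.

Finally, an algorithm with a finite ratio returns $\overline R$ exactly when the optimal cost is zero, so it decides this problem. ∎

### Proof of Proposition 1

Hardness follows from Theorem 1(a). For membership, Lemma 2 shows that an optimal solution $R^*$ is the point nearest to $\overline R$ in the polyhedron (2), for some admissible $\pi$.

Hence $R^*$ is the orthogonal projection of $\overline R$ onto the affine subspace defined by the constraints that are tight at $R^*$. At most $|S||A|$ linearly independent equations $\langle\psi^\pi-\psi^{\pi'},R\rangle=\epsilon$ suffice to define this subspace. Their coefficients have polynomial bit length by (1). So $R^*$ is rational and has polynomial bit length.

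It follows that $\mathrm{cost}^*\le\xi$ if and only if there exist $\pi$ and $R$ of polynomial size such that, for every policy $\pi'$:

- $\pi$ is admissible and $\|R-\overline R\|_2^2\le\xi^2$;
- either $\pi'$ is admissible or $\rho^{\pi,R}\ge\rho^{\pi',R}+\epsilon$.

Both conditions can be checked in polynomial time. ∎

## C Proofs of the Results in Section 4

### Proof of Theorem 2

**Ratio.** Let $\hat\pi$ be the policy chosen in Step 1. The output is feasible by Lemmas 2 and 3(ii).

We claim that $v(\hat\pi)\le v(\pi)$ for every admissible $\pi$. For (P2) this is immediate, because the set of rivals does not depend on $\pi$.

For (P4), we may assume $\pi\not\sim\hat\pi$. Then $\hat\pi$ is a rival of $\pi$, so $v(\pi)\ge\epsilon$. Let $\pi'$ be any rival of $\hat\pi$.

- If $\pi'\sim\pi$, then $\epsilon+\rho^{\pi',\overline R}-\rho^{\hat\pi,\overline R}\le\epsilon\le v(\pi)$.
- Otherwise $\pi'$ is a rival of $\pi$, and $\epsilon+\rho^{\pi',\overline R}-\rho^{\hat\pi,\overline R}\le\epsilon+\rho^{\pi',\overline R}-\rho^{\pi,\overline R}\le v(\pi)$.

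This proves the claim. Now take an optimal solution with reward function $R^*$, and let $\pi$ be the admissible policy it separates according to Lemma 2. By Lemma 3,
$$
\|\widehat R-\overline R\|_2\le\frac{\sqrt{|S|}}{\mu_{\min}}v(\hat\pi)\le\frac{\sqrt{|S|}}{\mu_{\min}}v(\pi)\le\frac{\sqrt{2|S|}}{\mu_{\min}}\|R^*-\overline R\|_2.
$$
In (P4), the policy $\hat\pi$ also minimizes the nonnegative performance term. Since $\sqrt{2|S|}/\mu_{\min}\ge1$, the ratio holds for the whole objective.

**Running time of Step 1.** Delete all inadmissible pairs. Then repeatedly delete any state that has no remaining action, and any pair that leads to a deleted state with positive probability.

By induction on the deletions, the trajectory of an admissible policy almost surely meets no deleted state or pair. In particular, the support of $\sigma$ survives. Conversely, every policy of the remaining MDP is admissible when extended arbitrarily to the deleted states. Solving the remaining MDP therefore gives $\hat\pi$.

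**Running time of Step 2.** We must maximize a score over the rivals, once for $\overline R$ and once for $\chi^{\hat\pi}$. Let $\Pi_{s,a}=\{\pi':\pi'(s)=a\}$. Maximizing over $\Pi_{s,a}$ amounts to solving an MDP in which $s$ has only the action $a$.

For (P4), the set of rivals is the union of the sets $\Pi_{s,a}$ with $s\in S^{\hat\pi}_{\rm pos}$ and $a\ne\hat\pi(s)$. For (P2) with full support, it is the union over all inadmissible pairs $(s,a)$. In both cases, each maximum requires solving at most $|S||A|$ MDPs.

For (P2) in general, the question whether some inadmissible policy reaches a given score is in NP. Scores are rationals of polynomial bit length, so binary search with the oracle finds each maximum exactly. ∎

### Proof of Theorem 3

We first replace $d(\pi)$ by a quantity that can be computed without an oracle. Let $\pi$ be admissible. Call $s\in S^\pi_{\rm pos}$ an *escape state* if there is a sequence $s=x_0,x_1,\dots,x_t$ with $t\ge0$ such that:

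- each step has positive probability under some action;
- $x_1,\dots,x_t\notin S^\pi_{\rm pos}$;
- some action at $x_t$ is inadmissible.

Let $T_s$ be the first time that $\pi$ visits $s$, with $\gamma^\infty=0$, and define
$$
h(\pi)=\min\{\mathbb E[\gamma^{T_s}]:s\text{ is an escape state}\}.
$$
The escape states can be found by graph search, and each expectation by solving a linear system. So $h(\pi)$ is computable in polynomial time.

**Lemma 4.** *Suppose $\Pi^{\rm bad}\neq\emptyset$, and let $\pi$ be admissible. Then an escape state exists, $h(\pi)>0$, and:*

*(i) $d(\pi)\ge(1-\gamma)h(\pi)$.*

*(ii) Every $R$ that separates $\pi$ satisfies $\epsilon\le2\|R\|_\infty h(\pi)$.*

*Proof.* (i) Let $\pi'$ be inadmissible. Choose a path that has positive probability under $\pi'$ and ends at a state where $\pi'$ takes an inadmissible action. The path starts in the support of $\sigma$, which lies in $S^\pi_{\rm pos}$. Its last state $s$ in $S^\pi_{\rm pos}$ is an escape state. Every escape state is visited by $\pi$ with positive probability, so $h(\pi)>0$.

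The action $\pi(s)$ is admissible and leads only to states in $S^\pi_{\rm pos}$. Hence $\pi'(s)\ne\pi(s)$. Couple the two trajectories until the first time $T$ at which the policies choose different actions. Then $T\le T_s$, and at time $T$ the policy $\pi'$ uses a pair on which $\chi^\pi$ vanishes. Therefore
$$
1-\rho^{\pi',\chi^\pi}\ge(1-\gamma)\mathbb E[\gamma^T]\ge(1-\gamma)h(\pi).
$$

(ii) Let $s$ attain $h(\pi)$, and take a shortest sequence $x_0,\dots,x_t$ showing that $s$ is an escape state. Its states are distinct. Let $\pi'$ take the corresponding actions along this sequence, take an inadmissible action at $x_t$, and agree with $\pi$ elsewhere.

Within $S^\pi_{\rm pos}$, the two policies differ only at $s$. Their trajectories can thus be coupled to coincide until they reach $s$ at time $T_s$. In particular, $\pi'$ reaches $s$, and then $x_t$, with positive probability. So $\pi'$ is inadmissible, and (2) gives
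$$
\epsilon\le\rho^{\pi,R}-\rho^{\pi',R}\le2\|R\|_\infty\,\mathbb E[\gamma^{T_s}]. \qquad ∎
$$

We can now describe the algorithm. It first uses the oracle to test whether $\Pi^{\rm bad}$ is empty, and returns $\overline R$ if so. Otherwise it computes $\max_{\pi'\in\Pi^{\rm bad}}\rho^{\pi',\overline R}$ as in Theorem 2.

Given this number, $v(\pi)/h(\pi)$ is computable in polynomial time for each admissible $\pi$. Binary search with the oracle finds its minimum. Fixing actions one state at a time then finds a minimizer $\hat\pi$. The algorithm returns
$$
\widehat R=\overline R+\frac{v(\hat\pi)}{(1-\gamma)h(\hat\pi)}\,\chi^{\hat\pi},
$$
which is feasible by Lemmas 2, 3(ii), and 4(i).

Write $B=\|\overline R\|_\infty$. Let $R^*$ be an optimal solution, and let $\pi$ be an admissible policy that it separates. Lemma 4(ii), Lemma 3(iii), and the definition of $v$ give, respectively,
$$
\frac1{h(\pi)}\le\frac{2(B+\mathrm{cost}^*)}\epsilon,\qquad v(\pi)\le\sqrt2\,\mathrm{cost}^*,\qquad v(\pi)\le\epsilon+2B.
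$$
Combining these bounds,
$$
\frac{v(\hat\pi)}{h(\hat\pi)}\le\frac{v(\pi)}{h(\pi)}
\le\frac2\epsilon\Big(\sqrt2\,B\,\mathrm{cost}^*+(\epsilon+2B)\,\mathrm{cost}^*\Big)
\le\Big(2+\frac{7B}\epsilon\Big)\mathrm{cost}^*.
$$
Since $\|\chi^{\hat\pi}\|_2\le\sqrt{|S|}$, the stated ratio follows. ∎

## D Proofs of the Results in Section 5

### Proof of Theorem 4

We reduce from 3-SAT. Let $\varphi$ have variables $z_1,\dots,z_r$ and clauses $C_1,\dots,C_m$, each on three distinct variables. As before, we may assume that $r$ is large. Since $\mathrm{cost}^*\le\Phi$, it suffices to bound $\Phi$ from above when $\varphi$ is satisfiable, and to bound $\mathrm{cost}^*$ from below when it is not.

**Construction.** Let $N=(rm)^{\lceil4/p\rceil}$ and $L=mN$. The MDP has the following states:

- $L$ feeder states;
- variable states $u_1,\dots,u_r$;
- $L$ clause states $w_{j,\nu}$, for $1\le j\le m$ and $1\le\nu\le N$;
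- an absorbing state $\bot$.

Thus $|S|=2L+r+1\le3L$. Write $\theta=\theta(|S|)$ and set
$$
Z=L+r+1+\theta L,\qquad \beta=\frac{1-\gamma}Z,\qquad K=\frac{\epsilon}{\beta(\theta+\gamma^2/r)}.
$$
The distribution $\sigma$ gives probability $\theta/Z$ to each clause state and $1/Z$ to every other state. It is uniform when $\theta=1$. Note that $|S|/2\le Z\le|S|$. Each state has two actions.

- At a feeder, both actions lead to a uniformly random variable state. Their rewards are $0$ and $-\epsilon/\beta$.
- At $u_i$, each action assigns a value to $z_i$ and has reward $0$. A pair $(j,\nu)$ is then drawn uniformly. The next state is $w_{j,\nu}$ if the chosen value satisfies $C_j$, and $\bot$ otherwise.
- At a clause state, both actions lead to $\bot$. The action *good* has reward $0$, and the action *bad* has reward $-K$.
- At $\bot$, both actions are self-loops. Their rewards are $0$ and $-\epsilon/\beta$.

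Only the *bad* actions are inadmissible. All rewards have magnitude $O(r|S|)=O(|S|^2)$, and the construction takes polynomial time.

**Occupancies.** For a policy $\pi$, let $t_j$ be the number of literals of $C_j$ that its assignment makes true. By (1), each feeder has occupancy $\beta$, the state $\bot$ has occupancy at least $\beta$, and
$$
\mu^\pi(u_i)=U:=\beta\Big(1+\frac{\gamma L}r\Big),\qquad
\mu^\pi(w_{j,\nu})=\beta\theta+\frac{\gamma U}L\,t_j.
$$
Some assignment falsifies $C_1$, so $\mu_{\min}=\beta\theta=\Theta(\theta/|S|)$. We also have
$$
U\ge\frac{\gamma(1-\gamma)}{3r},\qquad\text{and}\qquad
\mu^\pi(w_{j,\nu})\ge\beta\Big(\theta+\frac{\gamma^2}r\Big)=\frac\epsilon K\quad\text{if }t_j\ge1. \tag{5}
$$

**Correctness of the reduction.** Set $\xi=3\epsilon r^2/(\gamma(1-\gamma))$.

*Suppose that $\varphi$ is satisfiable.* Let $\pi$ choose a satisfying assignment and take the zero-reward action at every other state. It is admissible and optimal under $\overline R$. Obtain $R$ by lowering the reward of the action other than $\pi(u_i)$ to $-\epsilon/U$, at each $u_i$. Then $\rho^{\pi,R}=0$, and all rewards are nonpositive.

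Let $\pi'\ne\pi$. If the two policies differ at a variable state, at a feeder, or at $\bot$, that state alone contributes at most $-\epsilon$ to the score of $\pi'$. Otherwise $\pi'$ has the same satisfying assignment and takes a *bad* action, which contributes at most $-\epsilon$ by (5).

So $(\pi,R)$ is feasible for (P4), and its performance term is zero. For every $\lambda\ge0$, we conclude that
$$
\Phi\le\sqrt r\,\epsilon/U\le\xi.
$$

*Suppose that $\varphi$ is unsatisfiable.* Let $R$ be feasible for (P2), and let $\pi$ be optimal under $R$. Then $\pi$ is admissible, so it takes *good* at every clause state. Its assignment falsifies some clause $C_j$, and hence $\mu^\pi(w_{j,\nu})=\mu_{\min}$ for all $\nu$.

Fix $w=w_{j,\nu}$. Switching $\pi$ to *bad* at $w$ gives an inadmissible policy with the same state occupancies. By Lemma 2,
$$
R(w,\text{good})-R(w,\text{bad})\ge\epsilon/\mu_{\min}.
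$$
Under $\overline R$ this difference equals $K$. It has therefore increased by at least
$$
\Delta:=\frac\epsilon{\mu_{\min}}-K=\frac\epsilon{\mu_{\min}}\cdot\frac{\gamma^2/r}{\theta+\gamma^2/r}\ge\frac{\epsilon\gamma^2}{2r\mu_{\min}}.
$$
The two entries at $w$ thus contribute at least $\Delta^2/2$ to $\|R-\overline R\|_2^2$. Summing over the $N\ge|S|/(3m)$ values of $\nu$ gives
$$
\frac{\mathrm{cost}^*}\xi\ge\frac{\Delta\sqrt{N/2}}{\xi}\ge\frac{\gamma^3(1-\gamma)}{6r^3\sqrt{6m}}\cdot\frac{\sqrt{|S|}}{\mu_{\min}}.
$$
Finally, $|S|^p\ge N^p\ge(rm)^4$. For all sufficiently large $r$, the right-hand side therefore exceeds $|S|^{1/2-p}/\mu_{\min}$. ∎
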